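# On the Hardness of Approximating the Minimum Uncertainty-of-Information of Markov Sources

Claude

*Autonomous unpublished manuscript*

**Abstract**—The uncertainty of information (UoI) of a Markov source is the entropy of its current state given the monitor's last observation. We ask how closely efficient computation can approach the minimum sum-UoI of $M$ independent sources sharing $m$ reliable channels, when the number of states is part of the input. For weighted age of information and fixed $m$, a polynomial-time approximation scheme is known. We prove that the long-term average UoI has no such scheme unless NP has subexponential-time algorithms: for every fixed $m$, some constant relative error is unattainable. The sources are irreducible and aperiodic, and for $m=1$ all but two are statistically identical. The main obstacle is that such sources share no clock, so a reduction cannot place its gadgets at agreed times. We overcome it with a locally decodable code that is decoded by the same rule at almost every time shift. We also study the discounted UoI with one channel and a prescribed initial distribution. This problem is PSPACE-hard to approximate within some constant factor. Moreover, no efficient scheduler achieves any constant factor for it unless NP has randomized quasi-polynomial-time algorithms.

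## I. Introduction

A monitor that tracks many processes through a few channels must decide, slot after slot, which of its records to refresh. The usual criterion is the age of information (AoI) [1], which charges a record for the time since it was taken. The uncertainty of information (UoI) [2], [3] charges it for the entropy of the present state of the source given that record. Two records of equal age can then have very different costs.

Chen and Liew [3] cast minimum-UoI scheduling of finite-state sources as a restless multi-armed bandit (RMAB) and proposed the gain index policy. In their two-source UoI experiments it comes within one percent of the optimum. This raises a basic question: can efficient computation come within any prescribed percentage of the optimum on every instance?

The PSPACE-hardness of general RMABs [4] does not answer this question, because it relies on actions that steer the arms. In UoI scheduling a poll has no effect on the source, and a new observation makes all earlier ones irrelevant. Weighted AoI has the same two features, and it does admit a polynomial-time approximation scheme (PTAS) over a fixed number of reliable channels [5].

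We show that the answer for UoI is negative, unless NP has subexponential-time algorithms. An example indicates what UoI adds to AoI. Suppose a source carries a long-lived random bit, and also emits brief bursts of randomness at three phases of an internal cycle. A poll during any burst captures both the burst and the bit. If other sources compete for the channel, the bit may be worth collecting only together with a burst. The source then asks for one poll in any one of three precisely spaced slots, much as a clause asks for one true literal.

This observation does not yet give a reduction for the average cost. Independent aperiodic sources drift apart, so in the long run each clause lands at a uniformly random time. Most of our work goes into making the clauses meaningful wherever they land.

### A. Literature Review

UoI was introduced for binary sources in [2] and extended to finite-state sources in [3]. We use the model of [3] but none of its theorems. Asymptotic optimality results for RMABs, such as [9] and [10], let the number of channels grow with the number of sources. Here the number of channels is fixed.

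The closest algorithmic results concern simpler arms. Kenyon, Schabanel and Young [5] gave a PTAS for data broadcast, which is weighted average AoI under another name. Kleinberg and Immorlica [7] gave a PTAS for rewards that are concave increasing functions of the time since the last play. Kleinberg and Mishra [8] proved that the exact version of the latter problem is NP-hard. Guha, Munagala and Shi [6] obtained a constant-factor approximation for collecting rewards from two-state chains that are seen only when played. To our knowledge, no published result excludes a PTAS for the average UoI.

For finite horizons, Papadimitriou, Pollner, Saberi and Wajc [11] proved that online stochastic matching is PSPACE-hard to approximate, building on [12]. Bansal, Charikar, Krishnaswamy and Li [13] proved superconstant hardness for broadcast scheduling. Our discounted results start from these two works. Both rely on a common time origin.

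Aharonov and Irani [14] proved hardness, with a vanishing error per site, for translation-invariant constraints on a planar grid. We need a constant error per site, and obtain it from constraints of bounded arity and long range. Our code is a binary version of the matching-vector codes of Yekhanin [15] and Efremenko [16], with vectors due to [17] and [18]. The new elements are the use of its shift invariance to remove the common clock, and the realization of the resulting constraints by Shannon entropy.

### B. Main Results

Throughout, the channels are reliable and the number of states is part of the input. Our main result is Theorem 2. For every fixed $m$, there is an $\epsilon>0$ such that no polynomial-time algorithm approximates the minimum average UoI within $1+\epsilon$, unless NP has subexponential-time algorithms. The proof has three steps.

The first step introduces sources whose UoI is, up to a small error, the total entropy of the symbols the monitor has not yet seen. Scheduling then becomes a combinatorial problem.

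The second step shows that the minimum average UoI can express the minimum density of forbidden patterns in a binary word (Theorem 1). The schedule writes the word through the parity of its polls, and many rarely polled sources inspect it at random positions.

The third step encodes a Boolean formula by forbidden patterns of bounded arity, keeping a constant gap.

We then turn to the discounted criterion with one channel and a prescribed initial distribution. Theorem 3 shows that some constant factor is PSPACE-hard. Theorem 4 shows that efficient schedulers achieve no constant factor, unless NP has randomized quasi-polynomial-time algorithms.

Section II states the problem. Sections III–V carry out the three steps. Section VI treats the discounted criterion and discusses the scope of the results. Section VII concludes.

### C. Notations

We write $[M]=\{1,\dots,M\}$. Entropy $H(\cdot)$ is measured in bits, $H_b$ is the binary entropy function, and $\oplus$ is addition modulo 2. Since $H_b(p/2)\ge H_b(p)/2$, every interval $[y/2,y]$ with $0<y\le1$ contains a number $H_b(2^{-j})$. We use this fact to choose biased bits with rational probabilities. Finally, $\mathrm{SUBEXP}=\bigcap_{\xi>0}\mathrm{DTIME}(2^{n^\xi})$.

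## II. Problem Statement

### A. System Model

There are $M$ independent, irreducible and aperiodic finite-state Markov chains $S_i(t)$, $t=1,2,\dots$. As allowed in [3], their state spaces may differ in size. In each slot the monitor polls $m$ sources and learns their current states by the end of the slot. A policy may be randomized and may depend on the whole history.

Let $X_i(t)$ be the conditional distribution of $S_i(t)$ given the observations made before slot $t$. The sum-UoI is
$$U(t)=\sum_{i=1}^M H(X_i(t)).$$
The two problems are
$$\text{P1:}\quad J^{opt}=\inf\ \sum_{t\ge1}\beta^{t-1}E[U(t)],$$
$$\text{P2:}\quad G^{opt}=\inf\ \limsup_{T\to\infty}\frac1T\sum_{t=1}^TE[U(t)],$$
where the infima are over policies. An instance has an *equilibrium start* if each $X_i(1)$ is the equilibrium distribution of its chain. We always use this start for P2.

### B. Approximation

The input lists all transition matrices entry by entry, as rational numbers. For P1 it also lists $\beta$ and the initial distributions. An algorithm *approximates within $c$* if it outputs a number between the optimum and $c$ times the optimum.

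An *efficient scheduler* is a randomized algorithm that, given the input and the past observations, chooses the polls of slot $t$ in time polynomial in $t$ and the input length.

## III. Symbol Sources

A *symbol* is an independent random variable that a source draws and then keeps in its state for some consecutive slots. It is *live* during these slots, and its *weight* is its entropy. A *flash* is a symbol that is live for two slots. We say that a flash is *at* its first slot.

**Definition 1 (Symbol Sources).** A *register* draws one symbol in every slot, always with the same distribution and lifetime. Its state consists of its live symbols.

A *clocked source* has a clock in $\{0,\dots,K-1\}$. The clock advances by one modulo $K$ in each slot, except that at $K-1$ it pauses with probability $\delta\in(0,1)$. Each symbol is attached to an interval of clock values within $\{0,\dots,K-2\}$ and is redrawn whenever the clock enters that interval. The state consists of the clock and the live symbols.

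Both kinds of source are irreducible and aperiodic.

Let $Y(t)$ be the total weight of the symbols live in slot $t$. Let $\hat U(t)$ be the total weight of those that were not seen before slot $t$.

**Lemma 1.** *Consider symbol sources with an equilibrium start, of which $n$ are clocked. Under every policy, $E[U(t)]\ge E[\hat U(t)]$. If every clocked source is surely polled in the $\tau$ slots preceding $t$, then*
$$E[U(t)]\le E[\hat U(t)]+n\tau H_b(\delta).$$

*Proof:* Condition on the history before slot $t$, and take a source last polled in slot $t'$. By independence and the Markov property, it evolves from the known state $S(t')$ according to its transition matrix. Let $\mathcal C$ be its clock path over $(t',t]$, which is trivial for a register.

Given $\mathcal C$, the unknown part of $S(t)$ consists of the unseen live symbols. They are independent and have their prior distributions. Hence $H(S(t)\mid\mathcal C)$ is the conditional mean of this source's contribution to $\hat U(t)$. Both claims now follow from
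$$H(S(t)\mid\mathcal C)\le H(S(t))\le H(S(t)\mid\mathcal C)+H(\mathcal C),\qquad H(\mathcal C)\le(t-t')H_b(\delta).$$
For a source that was never polled, the lower bound follows by taking $\mathcal C$ to be its clock in slot $t$. ∎

When a symbol is first seen, we say that the poll *saves* its weight times the number of later slots in which it is live. Thus a flash saves its weight if it is polled in its first slot, and saves nothing otherwise. Let $Z(t)$ be the total saving in slot $t$. Counting symbol by symbol gives, for every interval $I$ of slots,
$$\sum_{t\in I}\hat U(t)=\sum_{t\in I}\big(Y(t)-Z(t)\big)+r_I. \tag{1}$$
The remainder $r_I$ comes from symbols whose lives cross an end of $I$. Its absolute value is at most the maximum, over joint states, of the sum of weight times lifetime over the live symbols.

## IV. From Forbidden Patterns to UoI Scheduling

**Definition 2 (Pattern System).** A *pattern* is a pair $(O,\pi)$ with $\emptyset\ne O\subseteq\{0,\dots,L-1\}$ and $\pi:O\to\{0,1\}$. It *occurs* in a word $f:\{0,\dots,\ell-1\}\to\{0,1\}$ at position $s\in\{0,\dots,\ell-L\}$ if $f(s+o)=\pi(o)$ for all $o\in O$.

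A *pattern system* consists of $L$, $\ell$ and a list of patterns $(O_q,\pi_q)$, $q\in[Q]$, with $|O_q|\le k$. The list, as a multiset, must be invariant under complementing every $\pi_q$. The *value* of the system is
$$b=\min_f\ \frac{\#\{(s,q):\text{pattern }q\text{ occurs in }f\text{ at }s\}}{Q\ell}.$$

**Theorem 1.** *For every $m$ there is a constant $c\ge10$ with the following property. Let a pattern system have value $b$, and let $1/\gamma\ge c$ be an integer with $\ell\ge L/\gamma$. In time polynomial in $Q$, $\ell$ and $k$, one can construct an instance with $m$ channels and an equilibrium start, together with a discount factor $\beta$, such that*
$$|G^{opt}-G_0-ab|\le c\gamma a,\qquad |(1-\beta)J^{opt}-G_0-ab|\le c\gamma a .$$
*Here $G_0\le4m+2$ and $a\in[\gamma^5/(8k^2),1]$ are efficiently computable to any inverse-polynomial accuracy. For $m=1$, all but two sources have the same transition matrix.*

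We first take $m=1$. In the next three subsections, the constants in $O(\cdot)$ are absolute.

### A. The Construction

Set
$$\eta=\frac\gamma k,\quad P=\frac{8k^2}{\gamma^6},\quad \Lambda=P\ell,\quad n=\eta\Lambda,\quad T_e=Q\Lambda^4,\quad \delta=T_e^{-6}.$$
Choose a biased bit whose entropy $w$ satisfies
$$\theta\triangleq(\Lambda-2)w\in[\gamma^3\eta/8,\ \gamma^3\eta/4],$$
and put $a=\eta\theta$. Then $P$ is even, $n$ is an integer with $n\ge\gamma^{-2}$, and
$$1/\Lambda\le1/P\le\gamma a. \tag{2}$$

The instance has $n+2$ sources.

- Source $\mathsf A$ is a register that draws one fair bit per slot, with lifetime three. Polling it saves 2 if it was polled in the preceding slot, and 3 otherwise.
- Source $\mathsf B$ is a register that draws a flash of two fair bits per slot. Polling it saves 2.
- There are $n$ identical *pattern sources*. Each is clocked, with $K=Q\Lambda$, and its cycle consists of $Q$ *frames* of length $\Lambda$. In every frame, a *token* of weight $w$ is live at positions $0,\dots,\Lambda-2$. Frame $q$ also has a flash of two fair bits at each position in
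$$D_q=\{Po+1-\pi_q(o):o\in O_q\}.$$

A pattern source has at most $8Q\Lambda$ states. The mean live weight $e=E[Y(t)]$ does not depend on $t$, and
$$e\le7+n(w+4k/\Lambda)\le8.$$
The remainder in (1) is $O(n)$. Define
$$G_0=e-\tfrac52-a .$$

The roles of the sources are as follows. Source $\mathsf B$ makes every slot worth 2. Source $\mathsf A$ pays a bonus for being polled in alternate slots, and the parity of this alternation stores one bit. A pattern source pays a bonus of about $\theta$ per frame if one of its flashes falls in a slot left free by $\mathsf A$.

Divide time into *epochs* of $T_e$ slots, and each epoch into *windows* of $\Lambda$ slots. Number the slots of a window from 0. If frame $q$ of a pattern source begins in slot $\sigma$ of a window, we call $(\sigma,q)$ a *call* of that window. Its *slots* are $\sigma+D_q$. Each source makes at most one call per window.

Call the clocks *ideal* if they are independent and uniform at the start of the epoch and never pause during it. The equilibrium distribution of a clock is within $\delta$ of uniform in total variation. Hence, in any epoch, the true joint law of the clock paths is within
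$$2nT_e\delta=O(1/\Lambda) \tag{3}$$
of the ideal law. With ideal clocks, each window has exactly $n$ calls, and they are independent and uniform on $\{0,\dots,\Lambda-1\}\times[Q]$.

### B. A Lower Bound for Every Policy

The monitor can learn all the calls in advance and fit its schedule to them. The next lemma shows that this gains almost nothing, because each change of parity costs far more than a token is worth.

**Lemma 2.** *Under every policy, the average of $E[U(t)]$ over any epoch is at least $G_0+ab-O(\gamma a)$.*

*Proof:* For $x\in\{0,1\}^\Lambda$, call $t$ a *defect* if $x_t=x_{t+1}$, and let $d(x)$ be the number of defects. A call is *blocked* by $x$ if all its slots lie in the window and $x$ equals 1 on them. Let $W(x)$ be the number of blocked calls.

*Step 1: Bounding the saving.* In a given window, let $x_t=1$ exactly when $\mathsf A$ is polled. A poll saves more than 2 in only two cases.

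- It polls $\mathsf A$ at the start of a run of ones. The excess is 1. Since $x$ has $\Lambda-d(x)$ runs, this happens at most $(\Lambda-d(x)+1)/2$ times.
- It polls a pattern source at a flash while the token is unseen. The excess is at most $\theta$. This happens at most once per call, and never for a blocked call.

Charge the second kind of excess to the window of its call. Calls made before the epoch account for at most $\theta n$. Apart from this, the saving charged to a window is at most
$$\frac{5\Lambda+1}{2}+\theta n-\Phi,\qquad \Phi\triangleq\min_x\Big(\frac{d(x)}2+\theta W(x)\Big). \tag{4}$$
The variable $\Phi$ depends only on the clocks, and $0\le\Phi\le\theta n$. By (3), it suffices to estimate $E[\Phi]$ for ideal clocks.

*Step 2: A fixed schedule blocks many calls.* Let $p(x)$ be the probability that a uniform call is blocked by $x$. For each $r\in\{0,\dots,P-2\}$, the word $f_r(s)=x_{Ps+r}$ has at least $bQ\ell$ occurrences.

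Suppose pattern $q$ occurs in $f_r$ at $s$, and put $\sigma=Ps+r$. Then $x_{\sigma+Po}=\pi_q(o)$ for all $o\in O_q$. If none of the slots $\sigma+Po$ is a defect, then $x_{\sigma+Po+1-\pi_q(o)}=1$ for all $o\in O_q$. The call $(\sigma,q)$ is therefore blocked. Each defect affects at most $kQ$ pairs $(\sigma,q)$, so
$$p(x)\ge b-\frac1P-\frac{k\,d(x)}\Lambda. \tag{5}$$

*Step 3: All schedules at once.* Define
$$\Delta=\max_x\Big(np(x)-W(x)-\frac{d(x)}{4\theta}\Big).$$
For fixed $x$, the variable $W(x)$ is binomial. Hoeffding's lemma gives
$$E\big[\exp\big(\gamma(np(x)-W(x))\big)\big]\le\exp(\gamma^2n/8).$$
Put $z=\exp(-\gamma/(4\theta))$. Then $z\le4\theta/\gamma\le\gamma^2\eta$, and
$$\sum_xz^{d(x)}=2(1+z)^{\Lambda-1}\le2\exp(\gamma^2n).$$
Bounding the maximum by a sum gives $E[\exp(\gamma\Delta)]\le2\exp(9\gamma^2n/8)$. By Jensen's inequality and $n\ge\gamma^{-2}$, we obtain $E[\Delta]\le2\gamma n$.

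Now use (5), together with $\theta nk/\Lambda=\theta\gamma\le1/4$ and $1/P\le\gamma$. For every $x$,
$$\frac{d(x)}2+\theta W(x)\ge\frac{d(x)}4+\theta np(x)-\theta\Delta\ge\theta n(b-\gamma)-\theta\Delta .$$
Hence $E[\Phi]\ge\theta n(b-3\gamma)$.

Since $\theta n=a\Lambda$, (4) shows that the mean saving per slot is at most
$$\tfrac52+a-a(b-3\gamma)+O(1/\Lambda).$$
Lemma 1, (1) and (2) complete the proof. ∎

### C. A Matching Policy

**Lemma 3.** *Under some policy, the average of $E[U(t)]$ over every epoch is at most $G_0+ab+O(\gamma a)$.*

*Proof:* Let $f$ attain the value $b$. The complement of $f$ also attains it, by the invariance in Definition 2. Define
$$x_t=f(\lfloor t/P\rfloor)\oplus(t\bmod2),\qquad 0\le t<\Lambda .$$

In the first window of each epoch, the policy polls every pattern source once and otherwise polls $\mathsf B$. It then predicts the clocks by assuming that they do not pause. In each later window it acts as follows.

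1. If $x_t=1$, it polls $\mathsf A$.
2. Otherwise, if $t$ is a slot of a call of this window whose source has not been polled in its current frame, it polls one such source.
3. Otherwise, it polls $\mathsf B$.

We always have $U(t)\le7+n\log_2(8Q\Lambda)$. The first window therefore adds $O(Q\Lambda^3)/T_e=O(1/\Lambda)$ to the epoch average. In later windows Lemma 1 applies with $\tau=T_e$. Its error is $O(1/\Lambda)$, because $H_b(\delta)\le2\sqrt\delta$. By (1) and (3), it remains to bound the saving in a later window with ideal clocks.

Every poll in such a window saves at least 2. The sequence $x$ has fewer than $\ell$ defects, so at least $\Lambda/2-\ell$ polls of $\mathsf A$ save 3.

Consider one call $(\sigma,q)$, and let $s=\lfloor\sigma/P\rfloor$. Except with probability $2\gamma$, we have $\sigma<\Lambda-PL$ and $\sigma\bmod P\ne P-1$. In that case
$$x_{\sigma+Po+1-\pi_q(o)}=1\iff f(s+o)\oplus(\sigma\bmod2)=\pi_q(o).$$
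So the call is blocked exactly when pattern $q$ occurs at $s$ in $f$ or in its complement, according to the parity of $\sigma$. This has probability at most $b$.

If the call is not blocked, consider its first slot with $x_t=0$. Each other call contains this slot with probability at most $k/\Lambda$. Thus some other call contains it with probability at most $nk/\Lambda=\gamma$.

The source is therefore polled at one of its flashes with probability at least $1-b-3\gamma$. Its token then saves at least $w(\Lambda-2-PL)\ge\theta(1-2\gamma)$. The mean saving per slot is at least
$$\tfrac52-\tfrac1P+a(1-b-5\gamma),$$
and (2) gives the claim. ∎

### D. Proof of Theorem 1

For $m=1$, Lemmas 2 and 3 give the estimate for $G^{opt}$.

Take $\beta=1-1/(T_e\Lambda)$. Within an epoch, the smallest discount weight is at least $1-1/\Lambda$ times the largest. Hence $(1-\beta)$ times the discounted cost of a policy is within a factor $1\pm O(1/\Lambda)$ of a convex combination of its epoch averages. The same two lemmas give the estimate for $J^{opt}$.

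For $m>1$, add $m-1$ registers that each draw a flash of four fair bits per slot, and increase $G_0$ by $4(m-1)$. In Lemma 3, poll the new registers in every slot.

In Lemma 2, a slot in which $j\ge2$ original sources are polled saves at most
$$4(m-j)+3j\le4(m-1)+2,$$
so it has no excess. Define $x_t=1$ when $\mathsf A$ is the only original source polled. The proof then applies with the base saving 2 replaced by $4(m-1)+2$, and with constants depending on $m$. ∎

## V. Hardness with the Average Cost Criterion

### A. A Code That Needs No Time Origin

A pattern is tested at every position, so it cannot refer to a variable by its location in the word. We therefore encode an assignment so that each variable can be read from a few bits at fixed offsets, starting almost anywhere. The following known construction supplies the offsets.

**Lemma 4 (Matching Vectors [17], [18]).** *For every $\nu\ge2$, one can construct in polynomial time vectors $\mathbf u_j,\mathbf v_j\in\mathbb Z_{15}^h$, $j\in[\nu]$, with $h=\nu^{o(1)}$, such that $\langle\mathbf u_i,\mathbf v_j\rangle=0$ if and only if $i=j$.*

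*Proof:* See Appendix I. ∎

**Lemma 5.** *Fix an integer $1/\gamma\ge2$. From a 3CNF formula with $\nu$ variables and $\mu$ clauses, one can construct in time $\mathrm{poly}(\mu)\,2^{\nu^{o(1)}}$ a pattern system with $k=135$ and $\ell=L/\gamma$ such that:*

1. *If the formula is satisfiable, then $b\le\gamma$.*
2. *If every assignment violates at least $\kappa\mu$ clauses, then $b\ge\kappa2^{-136}$.*

*Proof:* Take the vectors of Lemma 4. Add a coordinate that is 1 in every $\mathbf u_j$ and 0 in every $\mathbf v_j$, and let $\mathbf e$ be its unit vector. We keep the name $h$ for the dimension.

Define $g:\mathbb Z_{15}\to\{0,1\}$ by $g(y)=1$ if and only if $\gcd(y,15)=1$. We need two properties of $g$. First,
$$\bigoplus_{t\in\mathbb Z_{15}}g(y+ty')=\begin{cases}g(y),&y'=0,\\0,&y'\ne0.\end{cases} \tag{6}$$
The case $y'=0$ holds because 15 is odd. In general, the Chinese remainder theorem factors the integer sum into a sum over $\mathbb Z_3$ and a sum over $\mathbb Z_5$. The first factor is 2 if $3\nmid y'$, and the second is 4 if $5\nmid y'$.

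Second, $g$ is not constant on any three consecutive residues. One of them is divisible by 3, and the other two cannot both be divisible by 5.

*The decoder.* Let $R=14h/\gamma$ and $L=R^h$. For $\mathbf z\in\mathbb Z_{15}^h$, let $\mathrm{num}(\mathbf z)<L$ be the integer whose base-$R$ digits are the coordinates of $\mathbf z$, taken in $\{0,\dots,14\}$. To decode variable $j$ from a word $f$ at position $s$, compute
$$\phi_r=\bigoplus_{t\in\mathbb Z_{15}}f\big(s+\mathrm{num}(t\mathbf v_j+r\mathbf e)\big),\qquad r=0,1,2 .$$
Output false if $\phi_0=\phi_1=\phi_2$, and true otherwise. The decoder reads at most 45 bits. Complementing $f$ flips all three $\phi_r$ and leaves the output unchanged.

*The patterns.* For each clause, let $O$ be the set of offsets read for its variables, so that $|O|\le135$. List every $\pi:O\to\{0,1\}$ whose decoded values violate the clause. The resulting list is invariant under complementation, and $Q\le2^{135}\mu$. We may assume that some clause can be violated, in which case the encoding below shows that $Q\ge1$.

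*Statement 2.* Take any word. At each position the decoder produces an assignment, which violates at least $\kappa\mu$ clauses. Each violated clause gives an occurrence. Hence
$$b\ge(1-\gamma)\kappa\mu/Q\ge\kappa2^{-136}.$$
The assignments decoded at different positions need not agree.

*Statement 1.* Let $\mathbf z(s)$ consist of the $h$ lowest base-$R$ digits of $s$, reduced modulo 15. Encode the assignment whose set of true variables is $\mathcal T$ by
$$f(s)=\bigoplus_{i\in\mathcal T}g(\langle\mathbf u_i,\mathbf z(s)\rangle).$$

Suppose these $h$ digits of $s$ are all at most $R-15$. Then adding an offset causes no carry, and
$$\phi_r=\bigoplus_{i\in\mathcal T}\ \bigoplus_{t\in\mathbb Z_{15}}g\big(\langle\mathbf u_i,\mathbf z(s)\rangle+r+t\langle\mathbf u_i,\mathbf v_j\rangle\big).$$
By (6), this equals $g(\langle\mathbf u_j,\mathbf z(s)\rangle+r)$ if $j\in\mathcal T$, and 0 otherwise. By the second property of $g$, every variable is decoded correctly.

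If the assignment satisfies the formula, no pattern occurs at such a position. Since $L$ divides $\ell$, there are at most $(14h/R)\ell=\gamma\ell$ other positions. Thus $b\le\gamma$.

Finally, $\ell=(14h/\gamma)^h/\gamma=2^{\nu^{o(1)}}$, which gives the running time. ∎

### B. The Main Theorem

**Theorem 2.** *Fix any number $m\ge1$ of reliable channels, and let the numbers of sources and states be part of the input.*

1. *There is an $\epsilon>0$ such that no polynomial-time algorithm approximates $G^{opt}$ within $1+\epsilon$, unless $\mathrm{NP}\subseteq\mathrm{SUBEXP}$.*
2. *For some polynomial $p$, it is NP-hard to approximate $G^{opt}$ within $1+1/p(\text{input length})$.*

*Both statements also hold for $J^{opt}$ with an equilibrium start. For $m=1$, they hold when all but two sources are statistically identical.*

*Proof:* By the PCP theorem [19], there is a $\kappa>0$ for which it is NP-hard to distinguish satisfiable 3CNF formulas from those in which every assignment violates at least a fraction $\kappa$ of the clauses. Let $c$ be the constant of Theorem 1. Fix an integer $1/\gamma$ such that
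$$(2c+2)\gamma\le\kappa2^{-136}.$$

Apply Lemma 5 and then Theorem 1. The two cases give, respectively,
$$G^{opt}\le G_0+(c+1)\gamma a\qquad\text{and}\qquad G^{opt}\ge G_0+(c+2)\gamma a .$$
In both cases $G^{opt}\le8m$.

Set $\epsilon=\gamma^6/(128mk^2)$ with $k=135$. An approximation within $1+\epsilon$ has additive error at most $\gamma a/2$, so it distinguishes the two cases. For a formula of length $\lambda$, the construction and the algorithm together take time $2^{\lambda^{o(1)}}$. This bound is preserved under polynomial-time reductions, so $\mathrm{NP}\subseteq\mathrm{SUBEXP}$. The argument for $J^{opt}$ is identical.

Statement 2 uses Theorem 1 with a simpler encoding. See Appendix I. ∎

## VI. Hardness with the Discounted Cost Criterion

### A. Prescribed Initial Distributions

In P1, the initial distribution can synchronize the clocks. No code is then needed, and the conclusions are stronger.

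**Theorem 3.** *There is an $\epsilon'>0$ such that approximating $J^{opt}$ within $1+\epsilon'$ is PSPACE-hard with one reliable channel, when the chains, the initial distributions and $\beta$ are part of the input.*

*Proof:* See Appendix II. ∎

In *broadcast scheduling*, there are $M$ pages and a list of requests. Each request has a page, a release slot and a positive integer weight. One page is broadcast per slot. A request released in slot $t_0$ and first served in slot $t\ge t_0$ costs its weight times $t-t_0+1$. The goal is to minimize the total cost.

Bansal et al. [13] proved that, for every $\xi>0$, this problem has no polynomial-time $O(\log^{1/2-\xi}M)$-approximation unless NP has bounded-error randomized quasi-polynomial-time algorithms.

**Theorem 4.** *In the setting of Theorem 3, an efficient scheduler with approximation ratio $C$ yields a randomized polynomial-time algorithm for broadcast scheduling with expected ratio at most $16C$. Hence no efficient scheduler has a constant ratio for P1, unless NP has bounded-error randomized quasi-polynomial-time algorithms.*

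*Proof:* See Appendix III. ∎

### B. Discussion

Theorems 2 and 3 concern optimal values, but they also limit schedulers. In their instances, $1/(1-\beta)$ and $U(t)$ are polynomially bounded in the input length, and $J^{opt}\ge1$. The discounted cost of an efficient scheduler can therefore be estimated by simulation to any inverse-polynomial relative accuracy. This gives the following.

**Corollary 1.** *An efficient scheduler for P1 with ratio $1+\epsilon/2$ on the instances of Theorem 2 would give randomized subexponential-time algorithms for NP. One with ratio $1+\epsilon'/2$ on the instances of Theorem 3 would imply $\mathrm{PSPACE}=\mathrm{BPP}$.*

For P2, a guarantee on the limit alone says nothing about any finite period. However, Lemma 2 holds in every epoch. The same simulation therefore rules out, under the same hypothesis, efficient schedulers that attain the ratio $1+\epsilon/2$ over the first polynomially many epochs.

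Three limitations remain. The constant $\epsilon$ produced by our proof is extremely small, so the results do not conflict with good performance of index policies in practice. The hard sources have many states, so nothing is claimed for binary sources. Finally, the hypothesis $\mathrm{NP}\not\subseteq\mathrm{SUBEXP}$ follows from the exponential time hypothesis but is not known to follow from $\mathrm P\ne\mathrm{NP}$. We need it only because the code in Lemma 5 has superpolynomial length.

## VII. Conclusion

For a fixed number of reliable channels, weighted average AoI has a PTAS. We showed that the average UoI of sources with arbitrarily many states has none, unless $\mathrm{NP}\subseteq\mathrm{SUBEXP}$. The proof proceeded as follows:

1. Symbol sources turned entropy into a count of unseen information.
2. One register stored a word in the parity of the schedule, and sources with independent clocks tested that word at random positions.
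3. A matching-vector code made these tests meaningful at almost every position.

For the discounted criterion with one channel and prescribed initial distributions, we proved PSPACE-hardness of approximation and a conditional impossibility of any constant factor.

Our constructions rely on long and precise internal clocks. Whether a PTAS exists for sources with a bounded number of states, or for reversible sources, is left open.

## Appendix I

### A. Proof of Lemma 4

Identify the indices with distinct strings in $\{0,1\}^r$, where $r=\lceil\log_2\nu\rceil$. For $p\in\{3,5\}$, let $q_p$ be the least power of $p$ exceeding $\sqrt r$. Define
$$F_p(d)=1-\sum_{l<q_p}(-1)^l\binom dl .$$
Then $F_p(0)=0$, and $F_p(d)=1-\binom{d-1}{q_p-1}$ for $d\ge1$. By Lucas' theorem, $F_p(d)\equiv0\pmod p$ if and only if $q_p\mid d$.

Let $d$ be the Hamming distance between the strings $i$ and $j$. For fixed $i$, the number $\binom dl$ is an elementary symmetric polynomial in the indicators of disagreement. Hence $F_p(d)$ is a multilinear integer polynomial of degree less than $5\sqrt r$ in the bits of $j$.

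Combine the two polynomials coefficientwise into one polynomial over $\mathbb Z_{15}$, using the Chinese remainder theorem. It vanishes if and only if $q_3q_5\mid d$. Since $q_3q_5>r$, this means $d=0$.

Let $\mathbf u_i$ list its coefficients, and let $\mathbf v_j$ list the values of the monomials at $j$. The dimension is at most $(r+1)^{5\sqrt r}=\nu^{o(1)}$. ∎

### B. Proof of Statement 2 of Theorem 2

We describe patterns on the difference word $f'(s)=f(s)\oplus f(s+1)$. A pattern on $f'$ of bounded arity is a disjoint union of boundedly many patterns on $f$, and this family is invariant under complementation. Every binary word arises as a difference word.

Take a 3CNF formula with $\nu$ variables, and put $\lambda=2\nu+3$. Say that $s$ is *marked* if $f'(s)=f'(s+1)=1$. Forbid the following at position $s$:

1. $s$ is not marked (three patterns).
2. Both $s$ and $s+j$ are marked (one pattern for each $0<j<\lambda$).
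3. $s$ is marked and the assignment $(f'(s+2j+1))_{j\in[\nu]}$ violates a given clause (one pattern for each clause that can be violated).

If the formula is unsatisfiable, every position has an occurrence.

If $(y_1,\dots,y_\nu)$ satisfies it, let $f'$ repeat the block $110y_10y_20\cdots y_\nu0$ of length $\lambda$. The first position of each block has no occurrence, and every other position has exactly one.

For $\ell\ge2L$, the resulting bounds on $b$ differ by at least $1/(2\lambda Q)$. Here $k$ is bounded and $L$ and $Q$ are polynomial. Theorem 1, with a sufficiently small inverse-polynomial $\gamma$ and $\ell=L/\gamma$, gives a polynomial-time reduction with an inverse-polynomial relative gap. ∎

## Appendix II

### A. Proof of Theorem 3

In stochastic MAX-3SAT, the variables are set in a fixed order. Each is either chosen by a player or set by a fair coin. Let $\mathrm{val}$ be the maximum expected number of satisfied clauses.

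By [11, Lemma 3.1], there are constants $d$ and $\alpha<1$ for which computing a number in $[\alpha\,\mathrm{val},\mathrm{val}]$ is PSPACE-hard, even when each variable occurs in at most $d$ clauses. Delete unused variables, leaving $\nu\le3\mu$ variables and $\mu$ clauses. Since $\mathrm{val}\ge\mu/2$, it is PSPACE-hard to estimate $\mathrm{val}$ within additive error $(1-\alpha)\mu/4$.

*The instance.* Give the variables consecutive blocks of slots, each with positions $0,\dots,4d+2$. The blocks occupy the first $T_0=\nu(4d+3)$ slots.

The odd positions $1,3,\dots,2d+1$ are *true slots*. The even positions $2d+2,\dots,4d+2$ are *false slots*. Give each positive occurrence of the variable its own true slot, other than position 1. Give each negative occurrence its own false slot, other than position $4d+2$. Call these assigned slots *ports*.

Let $1/\zeta$ be a large constant integer, and set $\beta=1-\zeta/T_0$. All clocks have period $K=(T_0/\zeta)^2$ and pause probability $1/2$. They equal 0 in slot 1, when no symbol has yet been seen. The sources are as follows.

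- Source $\mathsf B$ is the register of Section IV.
- Source $\mathsf A$ is now clocked. It draws a fair bit with lifetime three in each of the first $T_0$ slots.
- Each clause has a source with a two-bit flash at each of its ports. It also has a token that is live in slots $1,\dots,K-1$. The token has weight $(1-\beta)\theta$, where $\theta\in[1/(4d),1/(2d)]$.
- Source $\mathsf C$ has a four-bit flash at position 0 of every block. In the block of a random variable, it also tosses a fair coin at position 0 and stores it for the block. It then has a four-bit flash at position 1 if the coin is true, and at position $4d+2$ otherwise.

Restricted to its reachable states, each chain is irreducible and aperiodic and has $O(K)$ states.

*Reduction to savings.* The discounted cost from slot $K$ onward is $O(1)$. Before that, the clocks are known. Conditioning on the earlier coins, as in Lemma 1, gives
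$$E[U(t)]\ge E[\hat U(t)]+\mathbf 1\{\text{a coin is tossed in slot }t\}.$$
Equality holds if $\mathsf C$ is polled at position 0 of every block.

For $T_0<t\le K-2$, the discounted saving is at most $2\beta^t$, and polling $\mathsf B$ attains it. For $t\le T_0$, we have $\beta^t\ge1-\zeta$. The discounted saving is then within $O(\zeta)$ of the following *nominal saving*:

- 2 for $\mathsf B$.
- 2 for $\mathsf A$, plus 1 if $t>1$ and $\mathsf A$ was not polled in slot $t-1$.
- 4 for $\mathsf C$ at a flash, and 0 for $\mathsf C$ otherwise.
- For a clause source, 2 if it is polled at one of its ports, plus $\theta$ if this is its first poll.

Let $F$ be the number of flashes of $\mathsf C$ in one cycle, which is not random. We claim that the maximum expected nominal saving in the first $T_0$ slots is
$$2T_0+2F+(2d+1)\nu+\theta\,\mathrm{val}, \tag{7}$$
and that it is attained by a policy that polls $\mathsf C$ at all its flashes.

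*Attaining (7).* Follow an optimal strategy for the formula, and poll $\mathsf C$ at its flashes. Within positions $1,\dots,4d+2$, poll $\mathsf A$ at the even positions if the variable is true, and at the odd positions otherwise. Poll each clause source at the first port of a true literal, if there is one. Poll $\mathsf B$ in all remaining slots. These rules never conflict, and they yield (7).

*No policy exceeds (7).* Replacing another poll by a poll of $\mathsf C$ at a flash gains 4 and loses at most 3. It uses no future coin. We may thus assume that all flashes of $\mathsf C$ are polled.

Each block then contains at most $2d+1$ runs of polls of $\mathsf A$. Call a block *mixed* if $\mathsf A$ is left unpolled in both a true slot and a false slot. These two slots split the other $4d$ positions in $\{1,\dots,4d+2\}$ into three intervals of even length. A mixed block therefore has at most $2d$ runs.

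Declare a chosen variable true if $\mathsf A$ is left unpolled in one of its true slots. This defines a randomized strategy that uses no future coin. In a block that is not mixed, every port left free by $\mathsf A$ belongs to a true literal. For a chosen variable this follows from the definition. For a random variable it follows from the poll of $\mathsf C$ at position 1 or $4d+2$.

A clause source saves more than 2 at most once, and only at a port. This requires its clause to be satisfied or to contain a variable whose block is mixed. A mixed block thus gains at most $d\theta\le1/2$ and loses at least 1. The claim follows.

*Conclusion.* For an efficiently computable number $J_0$, we have shown that
$$J^{opt}=J_0-\theta\,\mathrm{val}+O(\zeta T_0+1),\qquad J^{opt}=O(T_0/\zeta).$$
An approximation within $1+\zeta^2$ determines $\mathrm{val}$ within $O(\zeta d^2\mu+d)$. For a small constant $\zeta$ and large $\mu$, this is less than $(1-\alpha)\mu/4$. Formulas of bounded size are solved directly. ∎

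## Appendix III

### A. Proof of Theorem 4

Merge requests that have the same page and release slot. Periods without releases can be shortened to $M$ slots, so we may assume that the last release slot $T_1$ is polynomially bounded. Let $F^*$ be the optimal broadcast cost and $W$ the total weight. Put
$$T=T_1+M,\qquad \beta=1-\frac1{2T},\qquad h=\frac1{4W}.$$
For a request $r$ of weight $w_r$, choose a probability $p_r\le1/2$ with $H_b(p_r)\in[hw_r/2,hw_r]$. Since $p_r\le H_b(p_r)$, we have $\sum_rp_r\le1/4$.

Each page becomes a source with a clock and a *mark*. The clock has period $K>T$ and pause probability $1/2$, and it equals 0 in slot 1. The mark is initially blank. At the release slot of a request $r$ for this page, a blank mark is set to $r$ with probability $p_r$. The mark is erased when the clock reaches $K-1$, and the same rules apply in every cycle.

On its reachable states, this chain is irreducible and aperiodic. Choose $K$, polynomially bounded, so that the discounted cost from slot $K$ onward is at most $h$.

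Identify polls with broadcasts. A request is *pending* in slot $t$ if it has been released by then and was not served before $t$. Before slot $K$, a source last seen with a nonblank mark has zero UoI. For any other source, the chain rule gives the UoI
$$\sum_{r\text{ pending}}H_b(p_r)\prod_{r'\text{ pending, earlier than }r}(1-p_{r'}),$$
where $r$ and $r'$ range over requests for that page. This lies between $3h/8$ and $h$ times the pending weight of the page. Following an optimal broadcast schedule therefore gives
$$J^{opt}\le h(F^*+1)\le2hF^*.$$

Conversely, fix the random choices of a scheduler and run it for $T$ slots, answering every poll with a blank mark. This produces a broadcast schedule. Let $F_T$ be its pending weight summed over these slots.

With probability at least $3/4$, no mark is set in the first cycle, and the scheduler follows exactly this schedule. Since $\beta^{t-1}\ge1/2$ for $t\le T$, its discounted cost is at least
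$$\tfrac34\cdot\tfrac38\cdot\tfrac12\,hF_T\ge hF_T/8 .$$

After slot $T_1$, replace the schedule by one that broadcasts the pending pages in decreasing order of weight. This does not increase the pending weight in any slot, and it serves all requests by slot $T$. The resulting complete schedule costs at most $F_T$.

If the scheduler has ratio $C$, then $E[F_T]\le8CJ^{opt}/h\le16CF^*$. The last statement of the theorem follows from Markov's inequality and [13]. ∎

## References

[1] S. Kaul, R. Yates, and M. Gruteser, "Real-time status: How often should one update?" in *Proc. IEEE INFOCOM*, 2012.

[2] G. Chen, S. C. Liew, and Y. Shao, "Uncertainty-of-information scheduling: A restless multiarmed bandit framework," *IEEE Trans. Inf. Theory*, vol. 68, no. 9, 2022.

[3] G. Chen and S. C. Liew, "An index policy for minimizing the uncertainty-of-information of Markov sources," arXiv:2212.02752, 2022.

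[4] C. H. Papadimitriou and J. N. Tsitsiklis, "The complexity of optimal queuing network control," *Math. Oper. Res.*, vol. 24, no. 2, 1999.

[5] C. Kenyon, N. Schabanel, and N. Young, "Polynomial-time approximation scheme for data broadcast," in *Proc. ACM STOC*, 2000.

[6] S. Guha, K. Munagala, and P. Shi, "Approximation algorithms for restless bandit problems," *J. ACM*, vol. 58, no. 1, 2010.

[7] R. Kleinberg and N. Immorlica, "Recharging bandits," in *Proc. IEEE FOCS*, 2018.

[8] R. Kleinberg and A. Mishra, "NP-hardness and a PTAS for the pinwheel problem," arXiv:2604.13974, 2026.

[9] R. R. Weber and G. Weiss, "On an index policy for restless bandits," *J. Appl. Probab.*, vol. 27, no. 3, 1990.

[10] X. Zhang, Y. Hong, and W. Wang, "Projection-based Lyapunov method for fully heterogeneous weakly-coupled MDPs," arXiv:2502.06072, 2025.

[11] C. Papadimitriou, T. Pollner, A. Saberi, and D. Wajc, "Online stochastic max-weight bipartite matching: Beyond prophet inequalities," arXiv:2102.10261, 2021.

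[12] A. Condon, J. Feigenbaum, C. Lund, and P. Shor, "Random debaters and the hardness of approximating stochastic functions," *SIAM J. Comput.*, vol. 26, no. 2, 1997.

[13] N. Bansal, M. Charikar, R. Krishnaswamy, and S. Li, "Better algorithms and hardness for broadcast scheduling via a discrepancy approach," in *Proc. ACM-SIAM SODA*, 2014.

[14] D. Aharonov and S. Irani, "Translationally invariant constraint optimization problems," arXiv:2209.08731, 2022.

[15] S. Yekhanin, "Towards 3-query locally decodable codes of subexponential length," *J. ACM*, vol. 55, no. 1, 2008.

[16] K. Efremenko, "3-query locally decodable codes of subexponential length," *SIAM J. Comput.*, vol. 41, no. 6, 2012.

[17] D. A. M. Barrington, R. Beigel, and S. Rudich, "Representing Boolean functions as polynomials modulo composite numbers," *Comput. Complexity*, vol. 4, 1994.

[18] V. Grolmusz, "Superpolynomial size set-systems with restricted intersections mod 6 and explicit Ramsey graphs," *Combinatorica*, vol. 20, no. 1, 2000.

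[19] S. Arora, C. Lund, R. Motwani, M. Sudan, and M. Szegedy, "Proof verification and the hardness of approximation problems," *J. ACM*, vol. 45, no. 3, 1998.
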